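# The Exact Edge Cost of Avoiding a Single Point of Failure: When Hubs and Spokes Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubs and Spokes Learning (HSL) was proposed as a way to mix models with few edges and no single point of failure. We ask whether any other architecture does this better. Call a mixing protocol *$h$-decentralized* if no node ever carries more than a $1/h$ share of the influence on the final average. We prove that exact averaging of $n$ models under this constraint needs at least $2(n-h)+h\log_2 h$ directed edges, for any number of relays and stages and any nonnegative weights. The bound is attained when $h$ is a power of two dividing $n$. For such $h\ge2$, every optimal protocol pushes to $h$ hubs, gossips among them, and pulls the result back. For randomized approximate mixing with mean-square error ratio $\rho=o(h^2/n^2)$, the optimum is asymptotically the sum of a push, a gossip and a pull cost. At coarser accuracy, moving hubs need only $(1+o(1))n$ edges.

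## 1. Introduction

Collaborative training alternates between local updates and a mixing step that brings the local models together. In Federated Learning (FL), one server does the mixing with about $2n$ messages, and the whole result passes through that machine. In Peer-to-Peer Learning (P2PL) with doubly stochastic weights, no node is special, but exact averaging on a hypercube takes $n\log_2 n$ messages.

Sharma et al. (2025) placed HSL between these extremes. They measure cost by the total number of directed edges, and report that a layer of gossiping hubs mixes better than Epidemic Learning (de Vos et al., 2023) at equal cost. This comparison of two designs leaves open whether a third would beat both.

**The price of decentralization:** Edge count alone cannot settle the matter, because a single server wins. We therefore quantify the other goal of HSL. The *influence* of a node is the factor by which an error in its current model shifts the final network average. An FL server has influence $1$, and a peer in doubly stochastic gossip has influence $1/n$. Our question is:

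> How many edges does mixing need if every influence is at most $1/h$, and which networks attain the minimum?

Our contributions are as follows.

1. **Exact Edge Cost:** Exact averaging needs $2(n-h)+h\log_2h$ edges. This is the exact minimum when $h$ is a power of two dividing $n$, and is within $8h$ of it in general (Theorem 4.3).
2. **Rigidity:** When $h\ge2$ is a power of two, every protocol meeting the bound is a hubs-and-spokes network, although the model assumes no hubs (Theorem 4.4).
3. **Consensus Distance Bounds:** For randomized approximate mixing we find the optimal leading constants. We also locate the accuracy at which fixed hubs cease to be optimal (Theorem 4.5).
4. **Extensions:** We determine the order of the decentralization affordable at linear cost in a fixed number of stages. We also show that signed weights and unlimited memory save at most a constant factor (Appendix C).

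## 2. Background and Related Work

There are $n\ge2$ spokes, whose models form the rows $x_1,\dots,x_n$ of a matrix $X$. Their mean is $\overline X$, and their consensus distance is
$$\mathrm{CD}(X)=\frac1n\sum_i\|x_i-\overline X\|^2 .$$
A mixing step replaces $X$ by $WX$. It is *exact* if $W=J:=\mathbf 1\mathbf 1^\top/n$. All logarithms are in base 2, and $h$ is an integer with $1\le h\le n$.

**Federated Learning (FL):** Federated averaging (McMahan et al., 2017) uses $2n-2$ edges when one client acts as the server. Harary and Schwenk (1974) showed that this many one-way messages are needed merely for every node to hear from every other.

**Peer-to-Peer Learning (P2PL):** Shi et al. (2016) studied pairwise updates with weights $1/2$. For $n=2^k+r$ with $0\le r<2^k$, they showed that agreement on some weighted average takes $kn+2r$ node updates. They also asked which symmetric schedules are optimal, and answered this for $n=4$.

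The closest earlier work is by Janzer, Johnson and Leader (2022), who allow symmetric pairwise exchanges with arbitrary convex weights. Their Theorem 1.4 states that the least number of exchanges giving exact averaging lies between $\frac12n\log n$ and $\frac12n\log n+2n$. Jiang et al. (2024) construct other sparse factorizations of $J$. These works do not consider an intermediate bound on influence.

**Hubs and Spokes Learning (HSL):** In the protocol of Sharma et al., each of $n_h$ hubs averages $b_{hs}$ random spokes and gossips to $b_{hh}$ hubs. Each spoke then averages $b_{sh}$ hubs. They bound the consensus distance ratio (CDR) by a quantity $\beta_{HSL}$ and the drift of the mean through a quantity $\beta'$. They prove no lower bound on edges.

**Other Approaches:** Gathering, recursive doubling and broadcasting are standard in all-reduce implementations (Thakur et al., 2005), so we claim no novelty for Algorithm 1 itself. Entropy potentials for mixing and transposition are also classical (Floyd, 1972; Ailon, 2016; Movassagh et al., 2022). In our model they readily give a lower bound of $h\log n$ edges. Together with the bound $2n-2$, this fixes the order of magnitude. Our main task is to prove that the two costs *add*, although a single edge could in principle serve both purposes.

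## 3. Mixing with Bounded Influence

Let $V\supseteq[n]$ be a finite set of nodes. Nodes outside $[n]$ are data-free *relays*. A *protocol* is a sequence of $V\times V$ matrices $W_1,\dots,W_R$, applied in stages as $X_t=W_tX_{t-1}$. Its number of edges $E$ is the total number of nonzero off-diagonal entries. Any node may talk to any other, and $V$ and $R$ are unrestricted.

The end-to-end matrix $W$ is the $[n]\times[n]$ block of $W_R\cdots W_1$. We write $w_1,\dots,w_n$ for its rows.

**Influence:** Let the row vector $\pi_R$ be uniform on $[n]$, and set
$$\pi_{t-1}=\pi_tW_t .$$
Adding an error $z$ to the model of node $v$ after stage $t$ moves the final mean of the spokes by $\pi_t(v)z$. We call $\pi_t(v)$ the influence of $v$ at time $t$.

The following deterministic form of HSL keeps every influence at most $1/h$.

> **Algorithm 1: Balanced HSL**
>
> **Input:** $n$ spokes, and $h=2^p$ dividing $n$.
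>
> **Initialize:** Split the spokes into $h$ equal groups and choose one hub in each. Label the hubs by $\{0,1\}^p$.
>
> **Step 1: Push.** Each hub computes the average of its group ($n-h$ edges).
>
> **Step 2: Gossip.** For $k=1,\dots,p$, hubs whose labels differ only in bit $k$ average their models ($ph$ edges).
>
> **Step 3: Pull.** Every other spoke copies its hub ($n-h$ edges).

Using separate data-free hubs, as Sharma et al. do, adds $2h$ edges.

## 4. Theoretical Analysis

### 4.1 Edge Cost of Exact Mixing

**Assumption 4.1 (Convex Mixing).** Each $W_t$ is nonnegative and row-stochastic. So is $W$, which means that the outputs ignore the initial contents of relays.

**Assumption 4.2 (Bounded Influence).** $\pi_t(v)\le1/h$ for all $v\in V$ and $0\le t\le R$.

Let $E^*(n,h)$ be the least number of edges of an exact protocol under these assumptions.

**Theorem 4.3.** *For all $1\le h\le n$,*
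$$E^*(n,h)\ \ge\ 2n+\max_{k\in\mathbb Z_{\ge0}}\big(kh-2^{k+1}\big)\ \ge\ 2(n-h)+h\log h ,$$
*and $E^*(n,h)\le 2n+h\log h+6h$. If $h$ is a power of two dividing $n$, then*
$$E^*(n,h)=2(n-h)+h\log h .$$

In particular, the FL cost of $(2+o(1))n$ edges is achievable if and only if $h=o(n/\log n)$.

The theorem also sharpens the known bound at the P2PL endpoint. For $h=n=2^k+r$ with $0\le r<2^k$, it shows that every factorization of $J$ into doubly stochastic matrices has at least $kn+2r$ nonzero off-diagonal entries. This is the count of Shi et al., now proved for exact averaging with arbitrary doubly stochastic weights. It raises the lower bound of Janzer, Johnson and Leader to $kn/2+r$ exchanges, a gain of about $0.04n$ when $n/3$ is a power of two.

**Theorem 4.4.** *Let $h=2^p\ge2$, and suppose an exact protocol has $2(n-h)+ph$ edges. Then $h$ divides $n$, no relay is used, and the edges fall into three classes.*

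1. ***Push:*** *$n-h$ edges form $h$ disjoint in-trees, each spanning a group of $n/h$ spokes. They deliver each group's average to its root, called a hub.*
2. ***Gossip:*** *$ph$ edges join hubs, and each hub receives $p$ of them. At its $\ell$-th receipt, a hub averages, with weights $1/2$, the means of two disjoint unions of $2^{\ell-1}$ groups.*
3. ***Pull:*** *Each of the other $n-h$ spokes receives one further edge, along which it copies the exact average.*

### 4.2 Edge Cost of a Given Consensus Distance Ratio

Now let the protocol be random, with both assumptions holding in every realization. Let $\beta\in[0,1]$, and let $s$ be an integer with $h\le s\le n$. We call the protocol *$(\beta,s)$-mixing* if, for every $X$,
$$\mathbb E\,\mathrm{CD}(WX)\le\beta\,\mathrm{CD}(X),\qquad \mathbb E\big\|\overline{WX}-\overline X\big\|^2\le\frac{n-s}{s(n-1)}\,\mathrm{CD}(X).\tag{1}$$

The first condition bounds the CDR. The second says that the mean drifts no more than the mean of a uniform sample of $s$ spokes. Thus $s=n$ means that the average is preserved. In the notation of Sharma et al., $s$ corresponds roughly to $n/(1+2\beta')$.

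Put $\rho=\beta+1/s$. Let $E^*(n,h,\beta,s)$ be the infimum of $\mathbb E[E]$ over $(\beta,s)$-mixing protocols.

**Theorem 4.5.**

*(a) Always $E^*(n,h,\beta,s)\le n+s+h\log(1/\rho)+9h$. If $0<\varepsilon\le1/8$ and $\rho\le\varepsilon^5h^2/n^2$, then*
$$E^*(n,h,\beta,s)\ \ge\ (1-8\varepsilon)(n+s)+h\log\frac{\varepsilon^5}{4\rho}.$$
*Hence, along any sequence of parameters with $\rho=o(h^2/n^2)$,*
$$E^*(n,h,\beta,s)=(1+o(1))\Big(\underbrace{s}_{\text{push}}+\underbrace{h\log(1/\rho)}_{\text{gossip}}+\underbrace{n}_{\text{pull}}\Big).$$

*(b) If $\rho\to0$ and $h^2/n^2+1/n=o(\beta)$, then $E^*(n,h,\beta,s)=(1+o(1))n$.*

In part (a), each of the three HSL steps has a cost that no architecture avoids. In part (b), the hub role moves from spoke to spoke, and one message serves as both a push and a pull.

## 5. Evaluation

We run no experiments. The table lists the exact optima that Theorem 4.3 gives for $n=1024$.

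| Largest influence | $1$ (FL) | $1/16$ | $1/64$ | $1/256$ | $1/1024$ (P2PL) |
|---|---|---|---|---|---|
| Minimum edges | 2046 | 2080 | 2304 | 3584 | 10240 |

A 64-fold reduction in influence costs 13% more edges than FL. Full decentralization costs five times as many edges as FL.

## 6. Discussion

Once influence is capped, minimizing edges for exact averaging forces the push, gossip and pull structure in the cases of Theorem 4.4. That structure remains asymptotically optimal for sufficiently accurate approximate mixing.

Our bounds concern one mixing step, not a whole training run. Bounded influence limits the effect of an error at one node and one time. It does not protect against errors of unbounded size. Our optimal protocols are also coordinated, whereas the influences in randomly sampled HSL fluctuate.

Three questions remain open: the exact value of $E^*(n,h)$ for other $h$, the leading constant outside the two ranges of Theorem 4.5, and the leading constant for signed weights.

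## A. Useful Lemmas

The lemmas are proved in Appendix D. Write $|f|$ for the sum of the entries of $f\in\mathbb R^n_{\ge0}$, and $\mathbf e_j$ for the $j$-th unit vector. Define the *flow* at node $v$ and time $t$ by
$$f_{t,v}(j)=\pi_t(v)\,(W_t\cdots W_1)_{vj},\qquad j\in[n].$$

**Lemma A.1 (Flow decomposition).** *The vector $\pi_0$ is supported on $[n]$. We have $\sum_vf_{t,v}=\pi_0$ and $|f_{t,v}|=\pi_t(v)$. Spoke $i$ starts with flow $\pi_0(i)\mathbf e_i$ and ends with flow $w_i/n$. Relays start and end with zero flow.*

*In each stage, every node splits its flow into nonnegative multiples of that flow, called pieces. It keeps one piece and sends the others along its edges. Its new flow is the sum of the piece kept and the pieces received.*

At a pair $(t,v)$, let $c$ be the number of incoming edges and $d$ the number of nonzero pieces, including the kept piece. Then $c\ge d-1$, and equality requires the kept piece to be nonzero.

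We add the nonzero pieces one at a time, **with the kept piece last**. Each addition $f=f_1+f_2$ is called a *merge*. Every vector that arises satisfies
$$0\le f\le\pi_0,\qquad |f|\le1/h.\tag{2}$$
For a function $\Psi$, the *drop* of the merge is $\Psi(f_1)+\Psi(f_2)-\Psi(f)$.

**Lemma A.2 (Counting edges).** *Let $\Psi(af)=a\Psi(f)$ for all $a\ge0$. Let $\mathcal C$ be a set of nonzero vectors that is closed under positive scaling and contains no $\mathbf e_j$. Suppose every merge has drop at most $1$, and drop at most $\delta\in[0,1]$ if its result lies in $\mathcal C$. If $N$ rows of $W$ lie in $\mathcal C$, then*
$$E\ \ge\ \sum_j\Psi(\pi_0(j)\mathbf e_j)-\sum_i\Psi(w_i/n)+(1-\delta)N.\tag{3}$$

*For each $i$ with $w_i\in\mathcal C$, call $(t,i)$ marked if $t$ is the first time with $f_{t,i}\in\mathcal C$. If $\delta=0$ and equality holds in (3), then:*

- *(E1) At every pair with $d\ge2$, we have $c=d-1$, so the kept piece is nonzero.*
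- *(E2) At every pair with $d\le1$, we have $c=1$ if the pair is marked and $c=0$ otherwise.*
- *(E3) The last merge of a marked pair has drop $0$, and every other merge has drop $1$.*

**Lemma A.3 (Dyadic potential).** *For $m,u>0$, let*
$$\psi(m,u)=\min_{k\in\mathbb Z_{\ge0}}\,(2^km-ku).$$
*Then $\psi$ is positively homogeneous and strictly increasing in $m$. Moreover:*

1. *$\psi(m_1,u_1)+\psi(m_2,u_2)\le\psi(m_1+m_2,u_1+u_2)$. If equality holds and $\frac{m_1+m_2}{u_1+u_2}=2^{-k}$ for an integer $k\ge0$, then $m_1/u_1=m_2/u_2=2^{-k}$.*
2. *$\psi(2m,u)=\psi(m,u)+\max(m,u)$. If $m\ge u$, then $\psi(m,u)=m$.*

**Lemma A.4 (Quadratic potential).** *Let $\Lambda\ge2$, and let weights $\omega_j>0$ satisfy $\omega_j\pi_0(j)\le1$. Set $\Psi(0)=0$. For $f\ne0$, put*
$$m=\frac{\sum_j\omega_jf(j)^2}{|f|},\qquad u=h|f|,\qquad \Psi(f)=\min_{1\le\lambda\le\Lambda}\Big\{\lambda m+u\log\frac{\Lambda}{\max(\lambda,2)}\Big\}.$$
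*Then $\Psi$ is nonnegative and positively homogeneous, and every merge has drop at most $1$.*

**Lemma A.5 (Random relabeling).** *Suppose a deterministic protocol has $\pi_0$ uniform on $s$ spokes, and $\|w_i\|_2^2\le\beta\le1$ for all $i$. Relabeling the spokes uniformly at random makes it $(\beta,s)$-mixing. If all rows $w_i$ are equal, it becomes $(0,s)$-mixing.*

## B. Proof of the Theorems

### B.1 Proof of Theorem 4.3

**Lower bound.** For an exact protocol, $\pi_0=\mathbf 1/n$. For $f\neq0$, define
$$m=n\max f,\qquad \hat m=n(\max f+\min f),\qquad u=h|f|,\qquad\Psi(f)=\psi(\hat m,u),$$
and set $\Psi(0)=0$. By (2), $m\le1$ and $u\le1$ for every vector that arises.

Consider a merge $f=f_1+f_2$. Evaluating $f$ at a maximizer of $f_1$, and then at a maximizer of $f_2$, gives
$$\max f_1+\min f_2\le\max f,\qquad\max f_2+\min f_1\le\max f.\tag{4}$$
Hence $\hat m_1+\hat m_2\le2m$. By Lemma A.3,
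$$\Psi(f_1)+\Psi(f_2)\le\psi(\hat m_1+\hat m_2,u)\le\psi(2m,u)=\psi(m,u)+\max(m,u)\le\Psi(f)+1.\tag{5}$$
If $f$ is a constant vector, then $\hat m=2m$. In that case $\psi(2m,u)=\Psi(f)$, and the drop is at most $0$.

Apply Lemma A.2 with $\mathcal C$ the set of positive constant vectors, $\delta=0$ and $N=n$. Each initial flow has potential $\psi(1,h/n)=1$. The final flows have total potential $n\psi(2/n,h/n)=\psi(2,h)$. Therefore
$$E\ge2n-\psi(2,h)=2n+\max_{k\ge0}(kh-2^{k+1}).$$

Write $h=2^ky$ with $k$ an integer and $1\le y<2$. Then $kh-2^{k+1}=h(\log h-\log y-2/y)$. The function $\log y+2/y$ is convex in $\log y$ and equals $2$ at $y=1$ and $y=2$. It is therefore at most $2$, which gives the second inequality.

**Upper bound.** Algorithm 1 attains the lower bound when $h$ is a power of two dividing $n$.

In general, cut $[0,1]$ into $a$ equal intervals and also into $b$ equal intervals. Let $T_{a,b}$ be the $a\times b$ matrix of overlap lengths. Its rows sum to $1/a$, its columns sum to $1/b$, and it has fewer than $a+b$ nonzero entries.

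Push to $h$ relays with weights $hT_{h,n}$, average the relays exactly, and pull with weights $nT_{n,h}$. By the theorem of Janzer, Johnson and Leader quoted in Section 2, any $g$ nodes can be averaged exactly by doubly stochastic stages with at most
$$g\log g+4g\tag{6}$$
edges. Between push and pull, each relay has influence $1/h$. Each spoke has influence at most $1/n$ throughout. The total is at most $2(n+h)+h\log h+4h$. ∎

### B.2 Proof of Theorem 4.4

We keep the notation of B.1. Equality holds in (3), so (E1)–(E3) apply.

**Step 1: Both inputs of a merge have the same maximum as its result.** A merge with constant result has drop at most $0$. By (E3), it is the last merge of a marked pair. Call such a merge *closing*.

By (E3), the first two inequalities of (5) are tight at every merge. At a non-closing merge the last one is tight as well, so
$$\max(m,u)=1\quad\text{and}\quad\min f=0.\tag{7}$$
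Initial flows also have minimum $0$. Hence every non-constant vector that arises has minimum $0$.

Both inequalities in (4) are tight, so $\max f_1-\min f_1=\max f_2-\min f_2$. The inputs of a merge are thus both constant or both non-constant. If both were constant, the merge would be closing. By (E1), one input would then be the kept piece, which is non-constant by the definition of a mark. So both inputs are non-constant, and (4) gives $m_1=m_2=m$.

**Step 2: Levels.** Call a vector *small* if $m>u$. Say it has *level* $\ell\in\{0,\dots,p\}$ if $m/u=2^{-\ell}$. Splitting preserves these types. The vectors of level $p$ are exactly the constant ones.

- If a merge has a result of level $\ell\ge1$, then $(\hat m_1+\hat m_2)/u=2^{-(\ell-1)}$. By Lemma A.3(1), both inputs have level $\ell-1$. Since $m_1=m_2$, we also get $u_1=u_2$.
- If the result is small or has level $0$, the merge is not closing, because $p\ge1$. Then (7) gives $m=1$. Both inputs have $m_k=1>u_k$, so they are small.

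All final flows are constant. Hence every non-constant vector has a positive multiple that enters a later merge. By backward induction over the merges, every nonzero vector that arises is small or has a level.

**Step 3: Push.** Every nonzero piece of a small vector has a positive multiple that enters a merge with $m=1$. Since $m$ is homogeneous and at most $1$, small vectors are never divided.

If $h<n$, the initial flows $\mathbf e_j/n$ are small. They merge whole into vectors of the form $\mathbf 1_A/n$, until level $0$ is reached at $|A|=n/h$. If $h=n$, they already have level $0$. In both cases $[n]$ is partitioned into $h$ groups of size $n/h$. Call the node at which a group's level-$0$ vector first appears its *hub*.

By (E1), (E2) and Step 1, a node's flow can change in only three ways:

- it is rescaled, possibly to zero;
- a nonzero, non-constant piece of it is merged with received pieces;
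- at a marked pair, it is replaced by a constant vector.

So relays never carry flow or receive edges, and a node whose flow is zero or constant never merges again. A node can form a level-$0$ vector only from a small kept piece, and hence only once. The $h$ hubs are therefore distinct spokes, each belonging to its own group. Every other spoke passes on its small flow along exactly one edge. These edges form the in-trees.

**Step 4: Gossip and pull.** A merge whose result has a level is the last merge at its pair. Indeed, it is either closing, or has $u=1$ by (7), leaving no room for another piece. Consequently, a merge of level $\ell\ge1$ is the only merge at its pair. It combines the kept piece with one received piece, both of level $\ell-1$.

It follows from the list in Step 3 that only hubs ever hold flows of levels $0,\dots,p-1$. It also follows that each hub performs at most one merge of each level.

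The values $u$ of the flows sum to $h$ at every time, and levels rise one at a time. So for each $\ell\in\{1,\dots,p\}$, the results of the level-$\ell$ merges have total $u$ equal to $h$. Each has $u\le1$, so every hub performs exactly one merge of each level. The weights are $1/2$ because $u_1=u_2$.

By induction on $\ell$, the two inputs are uniform on unions of $2^{\ell-1}$ groups. These unions are disjoint because $m_1=m_2=m$.

Finally, by (E2), the remaining edges are the single edges entering the marked pairs of the $n-h$ other spokes. Each carries a constant vector, that is, the exact average. ∎

### B.3 Proof of Theorem 4.5

Taking $X=I_n$ in (1) gives
$$\mathbb E\|\pi_0\|_2^2\le\frac1n+\frac{n-s}{sn}=\frac1s,\qquad\frac1n\sum_i\mathbb E\|w_i\|_2^2=\mathbb E\,\mathrm{CD}(W)+\mathbb E\|\pi_0\|_2^2\le\rho.\tag{8}$$

**Part (a), lower bound.** Fix a realization. Use the potential of Lemma A.4 with
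$$\omega_j=\min\Big(\frac1{\pi_0(j)},\frac n\varepsilon\Big),\qquad\Lambda=\frac{\varepsilon^4h}{n\rho}\ge\frac n{\varepsilon h}\ge8,$$
where $1/0=\infty$. Let
$$\mathcal C=\{f\ne0:\ \|f\|_2^2\le(\rho/\varepsilon)|f|^2\}.$$
Since $\rho<\varepsilon$, this set contains no $\mathbf e_j$.

*Merges into $\mathcal C$.* Suppose $f=f_1+f_2\in\mathcal C$, and put $\theta_k=|f_k|/|f|$. Using $|f|\le1/h$ and $f_k\le f$, we get
$$\Lambda\theta_km_k\le\Lambda m\le\frac{\Lambda n\rho}{\varepsilon^2h}=\varepsilon^2,\qquad m_k\le\frac n\varepsilon\|f\|_2\le\frac n{\varepsilon h}\sqrt{\rho/\varepsilon}\le\varepsilon .$$
To bound $\Psi(f_k)$, choose $\lambda=\max\{1,\Lambda\min(1,\theta_k/\varepsilon)\}$. Then
$$\lambda m_k\le m_k+\Lambda\theta_km_k/\varepsilon\le2\varepsilon .$$
The logarithmic term is at most $\theta_k\max\{0,\log(\varepsilon/\theta_k)\}\le\varepsilon$. Thus $\Psi(f_k)\le3\varepsilon$. Since $\Psi(f)\ge0$, Lemma A.2 applies with $\delta=6\varepsilon$.

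*Initial potential.* A nonzero flow $\pi_0(j)\mathbf e_j$ has $m=\min(1,n\pi_0(j)/\varepsilon)\ge h\pi_0(j)=u$. Since $\lambda-1\ge\max\{0,\log(\lambda/2)\}$ for $\lambda\ge1$, its potential is at least $m+u\log(\Lambda/2)$.

The set $A=\{j:\pi_0(j)\ge\varepsilon/n\}$ has $\pi_0$-mass at least $1-\varepsilon$. By Cauchy–Schwarz, it has at least $(1-\varepsilon)^2/\|\pi_0\|_2^2$ elements, each with $m=1$. By (8) and Jensen's inequality, the expected initial potential is at least $(1-\varepsilon)^2s+h\log(\Lambda/2)$.

*Final potential.* Choosing $\lambda=\Lambda$ gives $\Psi(w_i/n)\le\Lambda\|w_i\|_2^2/\varepsilon$. By (8), the expected total is at most $\Lambda n\rho/\varepsilon\le h$. By (8) and Markov's inequality, $\mathbb EN\ge(1-\varepsilon)n$.

Taking expectations in (3) yields
$$\mathbb E[E]\ge(1-7\varepsilon)(n+s)+h\log\frac\Lambda4 .$$
The stated bound follows because
$$h\log\frac\Lambda4=h\log\frac{\varepsilon^5}{4\rho}-h\log\frac{\varepsilon n}h\ \ge\ h\log\frac{\varepsilon^5}{4\rho}-\varepsilon n .$$

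**Part (a), upper bound.** Let $B=\lceil1/\beta\rceil$, with $B=\infty$ if $\beta=0$. Take $h$ relays. If $h\le B$, they form one block. Otherwise divide them into blocks with sizes in $[B,2B)$.

Push from $s$ spokes with weights $hT_{h,s}$, average each block exactly using (6), and pull with weights $nT_{n,h}$. All influences are at most $1/h$, and $\pi_0$ is uniform on the $s$ spokes.

If $h\le B$, all rows of $W$ are equal. Otherwise every entry of $W$ is at most $(h/s)/B\le\beta$, so $\|w_i\|_2^2\le\beta$. Lemma A.5 applies in both cases.

Each block has size at most $\min(h,4/\beta)\le8/\rho$. The number of edges is thus at most
$$(s+h)+h\log(8/\rho)+4h+(n+h),$$
as claimed. The asymptotic formula follows by passing to the limit with $\varepsilon$ fixed, and then letting $\varepsilon\to0$.

**Part (b).** A spoke with no incoming edge has $\|w_i\|_2=1$. So (8) gives $\mathbb E[E]\ge(1-\rho)n$.

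For the upper bound, set
$$k=\min\big(\lfloor n/h\rfloor-1,\lceil2/\beta\rceil\big),\qquad L=\lfloor\beta k^2/4\rfloor,$$
and let $g=2^p$, with $p\ge0$, be the least power of two with $gk\ge2/\beta$. The hypotheses give $L\to\infty$, $gk\le4/\beta=o(n)$ and $p\le g=o(k)$. The protocol is as follows.

1. Reserve $gk$ spokes. Each of $g$ relays averages its own $k$ of them. The relays then average exactly on a hypercube. Call their models *tokens*.
2. In each step, every token is sent to a spoke not used so far. That spoke replaces its model $x$ by $(k\cdot\text{token}+x)/(k+1)$, which is the token's new value. The previous holder keeps its copy. Continue until no unused spoke remains. In the last step, only some tokens may move.
3. If $p\ge1$, then after every $L$-th step other than the last step, the holders perform one hypercube round. These rounds cycle through the $p$ directions.
4. At the end, each holder sends its token to $k$ of the reserved spokes, which copy it.

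This uses at most $n+gk+gp+n/L=(1+o(1))n$ edges.

By backward induction, a spoke holding a token has influence $(k+1)/n\le1/h$. When the token arrives, $k/n$ of this influence comes from the token and $1/n$ from the spoke's input. Each relay holding a token has influence $k/n$. So Assumption 4.2 holds, and $\pi_0$ is uniform on $[n]$.

Every output is the value of a token at some moment. Consider the spokes absorbed in Step 2 that have been followed by exactly $j<p$ hypercube rounds at that moment. Their total weight in the token is at most $L/k$. Each has weight at most $2^{-j}/k$, because the $j$ rounds use distinct directions. Every other spoke has weight at most $1/(gk)$. Therefore
$$\|w_i\|_2^2\le\sum_{j\ge0}\frac Lk\cdot\frac{2^{-j}}k+\frac1{gk}=\frac{2L}{k^2}+\frac1{gk}\le\beta .$$
Lemma A.5 gives a $(\beta,n)$-mixing protocol, which is also $(\beta,s)$-mixing. ∎

## C. Additional Results and Remarks

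The two results here use the classical entropy method.

**Proposition C.1 (Few stages).** *Under Assumptions 4.1 and 4.2, if stage $t$ has $E_t$ edges, then*
$$\frac{n}{\|W\|_F^2}\le\Big(1+\frac{E_R}n\Big)\prod_{t<R}\Big(1+\frac{E_t}h\Big).$$
*For fixed $R\ge3$, exact averaging with $R$ stages and $O(n)$ edges is possible if and only if $h=O(n^{(R-2)/(R-1)})$.*

*Proof.* Let $V_R$ be a uniform spoke, and draw $V_{t-1}$ from row $V_t$ of $W_t$. Then $V_t$ has law $\pi_t$. Let $c_{t,v}$ be the number of edges entering $v$ in stage $t$. By Jensen's inequality and the chain rule for entropy,
$$\log\frac n{\|W\|_F^2}\le H(V_0\mid V_R)\le\sum_tH(V_{t-1}\mid V_t)\le\sum_t\log\Big(1+\sum_v\pi_t(v)c_{t,v}\Big).$$
Now use $\pi_R\le1/n$ and $\pi_t\le1/h$.

For $W=J$ and $E=O(n)$, the inequality gives $n=O((n/h)^{R-1})$, which is the stated condition. Conversely, let $b=\lceil h^{1/(R-2)}\rceil$ and arrange $b^{R-2}$ relays in a grid. Push as in B.1, average along each of the $R-2$ axes in turn, and pull. This uses $O(n+b^{R-1})=O(n)$ edges. ∎

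With the three stages used by Sharma et al., the largest $h$ permitting exact averaging at linear cost is therefore of order $\sqrt n$. With unrestricted stages it is of order $n/\log n$.

Next we drop Assumption 4.1. In a *general linear protocol*, a node stores any number of real linear forms in the scalar inputs $x\in\mathbb R^n$ and combines them freely. An *event* is the sending or the receipt of one form, so $E$ messages make a sequence of $2E$ events.

Between events, zeroing the contents of a node or in-transit message $z$ lowers the mean output by $\langle F_z,x\rangle$ for some vector $F_z$. Define the influence of $z$ as $\|F_z\|_1$. Between the stages of a convex protocol, $F_v=f_{t,v}$, so this extends the earlier definition.

**Proposition C.2 (Signed weights and memory).** *If a general linear protocol averages exactly, and every node has influence at most $1/h$ before and after every event, then $E\ge\max\{n,\frac14h\log n\}$.*

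*Proof.* Every spoke must receive a message, so $E\ge n$.

Following the signed-entropy idea of Ailon (2016), let $\phi(a)=-a\log|a|$ with $\phi(0)=0$, and put $\Phi=\sum_{z,j}\phi(F_z(j))$. Initially spoke $i$ has $F_i=\mathbf e_i/n$, and finally it has $F_i=\mathbf 1/n^2$. So $\Phi$ rises from $\log n$ to $2\log n$.

If $a+b+c=0$, two of these numbers share a sign. Since binary entropy is at most $1$,
$$|\phi(a)+\phi(b)+\phi(c)|\le\max(|a|,|b|,|c|)\le|a|+|b| .$$
An event changes one vector $F_v$ to $F_v'$. It either creates a message with vector $F_v-F_v'$ or removes one with vector $F_v'-F_v$. As $\phi$ is odd, $\Phi$ changes by at most $\|F_v\|_1+\|F_v'\|_1\le2/h$. Summing over the $2E$ events gives $\log n\le4E/h$. ∎

**Remark C.3.** For random protocols, a bound on expected influence would not suffice in place of Assumption 4.2. If the FL server is chosen uniformly among the spokes, every node has expected influence $1/n$, yet every realization has a single point of failure.

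## D. Proof of Lemmas

### D.1 Proof of Lemma A.1

We have $\pi_tW_t\cdots W_1=\pi_0$, which vanishes on relays by Assumption 4.1. By nonnegativity, each row $v$ of $W_t\cdots W_1$ with $\pi_t(v)>0$ is supported on $[n]$. This gives both sum identities. The initial and final flows follow from the definition.

The piece passed from $v'$ to $v$ in stage $t$ is
$$\frac{\pi_t(v)W_t(v,v')}{\pi_{t-1}(v')}\,f_{t-1,v'},$$
taken to be zero if $\pi_{t-1}(v')=0$. Summing over $v$ gives $f_{t-1,v'}$. Summing over $v'$ gives $f_{t,v}$. ∎

### D.2 Proof of Lemma A.2

By homogeneity, splitting preserves total potential. So the initial minus the final potential equals $\sum_{t,v}D_{t,v}$, where $D_{t,v}$ is the total drop of the merges at $(t,v)$. There are $N$ marked pairs, each with $t\ge1$. We bound $D_{t,v}$ in three cases.

- At an unmarked pair, $D_{t,v}\le\max(d-1,0)\le c$.
- At a marked pair with $d\ge2$, the last merge has its result in $\mathcal C$. So $D_{t,v}\le d-2+\delta\le c-(1-\delta)$.
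- At a marked pair with $d=1$, the only piece lies in $\mathcal C$, while the node's previous flow does not. That piece therefore arrived along an edge, and $D_{t,v}=0\le c-(1-\delta)$.

Summing gives (3). If $\delta=0$ and (3) is tight, then all these inequalities are tight, which gives (E1)–(E3). ∎

### D.3 Proof of Lemma A.3

Passing from index $k$ to $k+1$ changes $2^km-ku$ by $2^km-u$. This quantity increases with $k$ and is eventually positive. So the minimum is attained, and $k$ and $k+1$ are both minimizers exactly when $m/u=2^{-k}$. Homogeneity and strict monotonicity in $m$ follow from the definition.

A minimum of linear functions is superadditive. If equality holds, every minimizer for the sum is a minimizer for both summands. This proves (1).

If $m\ge u$, index $0$ is optimal for both $(m,u)$ and $(2m,u)$, with values $m$ and $2m$. If $m<u$, the minimum for $(m,u)$ may be taken over $k\ge1$. Shifting the index by one then gives $\psi(m,u)=\psi(2m,u)-u$. This proves (2). ∎

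### D.4 Proof of Lemma A.4

Nonnegativity and homogeneity are immediate. By (2), $m\le1$ and $u\le1$ for every vector that arises.

Consider a merge $f=f_1+f_2$, and put $\theta_k=|f_k|/|f|$. Then $u_k=\theta_ku$. Discarding the nonnegative cross terms gives $m\ge\theta_1m_1+\theta_2m_2$.

The expression defining $\Psi(f)$ is increasing in $\lambda$ on $[1,2]$. So it has a minimizer with $\lambda=1$ or $\lambda\ge2$.

If $\lambda=1$, use $\lambda_k=1$ for both inputs. The drop is at most
$$m_1+m_2-m\le\theta_2m_1+\theta_1m_2\le1 .$$

If $\lambda\ge2$, use $\lambda_k=\max(1,\theta_k\lambda)$. Since $m_k\le1$ and $u\le1$, the drop is at most
$$\sum_{k=1}^2\Big[\lambda_k-\theta_k\lambda+\theta_k\log\frac\lambda{\max(\lambda_k,2)}\Big].$$
When both $\theta_k\lambda\ge1$, this is at most $\sum_k\theta_k\log(1/\theta_k)\le1$.

Otherwise, since $\lambda\ge2$, we may assume $\theta_2\lambda<1\le\theta_1\lambda$. Using $\theta_1\log(1/\theta_1)\le\theta_2\log\mathrm e$, the sum is at most
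$$1-\theta_2\lambda+\theta_2\log\frac\lambda2+\theta_2\log\mathrm e .$$
This is at most $1$, because $\log(\mathrm e\lambda/2)\le\lambda$ for $\lambda\ge2$. ∎

### D.5 Proof of Lemma A.5

It suffices to treat scalar models $x\in\mathbb R^n$. Let $\Pi$ be a uniform permutation matrix. The vector $\Pi(x-\bar x\mathbf 1)$ has second-moment matrix $\frac n{n-1}\mathrm{CD}(x)(I-J)$. So, whenever $A\mathbf 1=0$,
$$\mathbb E\|A\Pi x\|_2^2=\frac n{n-1}\|A\|_F^2\,\mathrm{CD}(x).$$

First take $A=(I-J)W$. Then
$$\|A\|_F^2=\|W\|_F^2-n/s\le n\beta-1\le(n-1)\beta,$$
and $A=0$ if the rows of $W$ are equal. Dividing by $n$ gives the first condition in (1) for the relabeled matrix $\Pi^\top W\Pi$.

Next take $A=\pi_0-\mathbf 1^\top/n$. Then $\|A\|_F^2=1/s-1/n$, which gives the second condition. ∎
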